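# On the derivative of a single unitary characteristic polynomial at its eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $P_N$ be the characteristic polynomial of a Haar distributed $A\in\mathrm U(N)$ with eigenangles $\theta_j$. Bailey and Ortiz described the deviations of $\log P_N'(A,\theta_1)$ after averaging over $A$. We ask what is seen among the $N$ eigenvalues of one matrix. As $N\to\infty$, the points $\log P_N'(A,\theta_j)/\log N$ fill the disc of centre $1$ and radius $1$. At each interior point $1+\kappa$ we prove a local limit theorem for their number. It contains a random Fyodorov–Bouchaud factor, which is trivial exactly when $\kappa=0$. At the boundary point $0$ we find an exact identity in law, valid for every $N$. From it we deduce that $\sqrt{\pi\log N}\sum_j|P_N'(A,\theta_j)|^{-2}$ converges in law to the reciprocal of an exponential variable, although the sum has mean $1$. We also show that $\min_j|P_N'(A,\theta_j)|=(\log N)^{3/4+o(1)}$ in probability.

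## 1 Introduction

### 1.1 Background

Draw $A\in\mathrm U(N)$ from Haar measure, with eigenangles $\theta_1,\dots,\theta_N$ in random order, and put $P_N(A,\theta)=\prod_k(1-e^{i(\theta-\theta_k)})$. Using principal branches, define
$$L_j=\log\big(iP_N'(A,\theta_j)\big)=\sum_{k\ne j}\log\big(1-e^{i(\theta_j-\theta_k)}\big).$$
Keating and Snaith [KS] proved that $\log P_N(A,\theta)/\sqrt{\log N}$ tends to a standard complex Gaussian. Hughes, Keating and O'Connell [HKO] computed the moments of $|P_N'(A,\theta_1)|$ and obtained a central limit theorem for $\operatorname{Re}L_1$. Bailey and Ortiz [BO] studied the densities of $\operatorname{Re}L_1$ and $\operatorname{Im}L_1$ at distance $\kappa_N\log N$ from the mean, where
$$\kappa_N=k\exp\big(-\tfrac12(\log\log N)^{1-\alpha}\big),\qquad k>0,\ \alpha\ge0.\tag{1}$$
They found that a moment coefficient enters the Gaussian density once $\alpha\ge1$.

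These are averages over $A$. One matrix supplies $N$ values $L_j$, and one may ask whether their histogram follows the averaged density.

For $P_N$ itself, with $\theta$ ranging over the circle, much is known. Subcritical powers of $|P_N|$ converge to Gaussian multiplicative chaos [We, NSW]. Lambert and Najnudel [LN] extended this to the argument and to negative powers greater than $-1$. The total mass of the chaos has the law predicted by Fyodorov and Bouchaud [FB] and proved in [Re, CN]. Junnila, Lambert and Webb [JLW] showed that the same law governs the measure of the set where $|P_N|>N^\gamma$, $0<\gamma<1$. The maximum of $|P_N|$, conjectured in [FHK], was determined in [ABB, PZ1, CMN, PZ2]. Recently Lambert, Najnudel, Paquette and Zeitouni [LNPZ] identified the derivative martingale in its limit law with critical chaos. These works do not treat $P_N'$ on the spectrum.

Small values of the derivative have a particular interest in number theory. Gonek conjectured that $\sum_{0<\operatorname{Im}\rho\le T}|\zeta'(\rho)|^{-2}\sim3T/\pi^3$, the sum being over non-trivial zeros (see [MN]). The matrix counterpart is the exact formula
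$$\mathbb E\sum_j|P_N'(A,\theta_j)|^{-2}=1.\tag{2}$$
We are not aware of earlier results on the limit law of this sum or on the size of its largest term.

### 1.2 Results

Throughout, $\mathbf e,\mathbf e_1,\mathbf e_2,\dots$ are standard exponential variables and $\mathcal G$ is the Barnes function. For complex $|\kappa|<1$ set
$$h_\kappa=\frac{|\mathcal G(2+\kappa)|^2}{\mathcal G(3+2\operatorname{Re}\kappa)},\qquad\mathcal M_\kappa=\frac{\mathbf e^{-|\kappa|^2}}{\Gamma(1-|\kappa|^2)}.$$

**Theorem 1.1.** *Let $\kappa_N\to\kappa\in\mathbb C$ with $|\kappa|<1$, and put $w_j=L_j-(1+\kappa_N)\log N$. For every bounded Borel set $B\subset\mathbb C$ whose boundary has zero area,*
$$\frac{\pi\log N}{N^{1-|\kappa_N|^2}}\,\#\{j:w_j\in B\}\xrightarrow{d}h_\kappa\mathcal M_\kappa\int_Be^{-2\operatorname{Re}(\bar\kappa w)}\,\mathrm d^2w.$$
*If $\kappa_N$ is real and $I$ is a bounded interval, then*
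$$\frac{\sqrt{\pi\log N}}{N^{1-|\kappa_N|^2}}\,\#\{j:\operatorname{Re}w_j\in I\}\xrightarrow{d}h_\kappa\mathcal M_\kappa\int_Ie^{-2\kappa x}\,\mathrm dx.$$
*For purely imaginary $\kappa_N$ the same holds for $\operatorname{Im}w_j$, with $\operatorname{Im}\kappa$ in the integrand. In each case the means converge too. Finally, the set $\{L_j/\log N\}$ converges in probability, in Hausdorff distance, to the disc $\{|z-1|\le1\}$.*

Since $\mathbb E\mathcal M_\kappa=1$, the factor $\mathcal M_\kappa$ is the limiting ratio of a count to its mean. In the parametrisation (1), a single matrix therefore reproduces the averaged density when $\alpha<1$. It fails to do so when $\alpha=1$ and $k<\sqrt e$, and when $\alpha>1$ and $k<1$. Randomness enters exactly where the moment coefficient does.

The sum in (2) corresponds to the boundary value $\kappa=-1$. Our analysis there starts from an identity.

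**Theorem 1.2.** *Let $\mathbf e_1,\dots,\mathbf e_N$ be independent of each other and of $A$. For every $N\ge1$,*
$$\sum_{j=1}^N\frac1{\mathbf e_j\,|P_N'(A,\theta_j)|^2}\overset d=\frac1{\mathbf e}.$$

Thus $1/\mathbf e$ is a fixed point of a smoothing transformation in the sense of [DL]. Removing the auxiliary variables gives the following.

**Theorem 1.3.** *Write $T_j=|P_N'(A,\theta_j)|^{-2}$. As $N\to\infty$,*
$$\Big(\sqrt{\pi\log N}\sum_jT_j,\ \sum_jT_j\log\frac1{T_j}\Big)\xrightarrow{d}\Big(\frac1{\mathbf e},\frac1{\mathbf e}\Big).$$
*Moreover, for bounded continuous $g:\mathbb C\to\mathbb R$, in probability,*
$$\frac{\sum_jT_j\,g(L_j/\sqrt{\log N})}{\sum_jT_j}\longrightarrow\frac2{\sqrt\pi}\int_{\operatorname{Re}w>0}g(w)\,(\operatorname{Re}w)\,e^{-|w|^2}\,\mathrm d^2w.$$

So the mean (2) is carried by atypical matrices. Averaged over $A$, the $T_j$-weighted profile of $L_j/\sqrt{\log N}$ is the Keating–Snaith Gaussian, by (5) below. For one matrix its real part is Rayleigh. The normalisation is the Seneta–Heyde scaling known for branching random walks [AS].

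**Theorem 1.4.** *As $N\to\infty$, in probability,*
$$\frac{\log\min_j|P_N'(A,\theta_j)|}{\log\log N}\longrightarrow\frac34.$$

*Remark.* For real $k$ our coefficient is $h_{ik}=|\mathcal G(2+ik)|^2$, whereas [BO, Theorem 1.5] states $|\mathcal G(1+ik)|^2$. The former is what the exact product formula in [BO] gives. The difference comes from a factorisation of the joint generating function, which does not preserve this constant.

*Remark.* With the usual identification of $N$ and $\log T$, one expects that on a typical unit interval at height $T$, the sum $\sum|\zeta'(\rho)|^{-2}$ has order $(\log\log T)^{-1/2}$ and $\min|\zeta'(\rho)|=(\log\log T)^{3/4+o(1)}$. We prove nothing about $\zeta$ here.

## 2 Proofs

Theorem 1.1 is proved by a truncated second moment, as in [Be, NSW, JLW], with the limit identified through Cameron–Martin shifts, as in [Sh]. The other theorems use the model of Killip and Nenciu [KN]. In that model $\operatorname{Re}L_j$ is a discrete version of the Matsumoto–Yor process [MY], so Pitman's theorem applies and takes the place of ballot estimates. Standard facts on orthogonal polynomials can be found in [Si].

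We write $\ell=\log N$, and "w.h.p." means with probability tending to one. Notation introduced in Section 2.1 is local to it.

### 2.1 Proof of Theorem 1.1

We write $\kappa$ for $\kappa_N$ except in limits. Set $\lambda=1+\kappa$ and $\langle a,b\rangle=2\operatorname{Re}(\bar ab)$. Fix $\varepsilon\in(0,1/4]$ with $|\kappa|^2\le1-4\varepsilon$ for large $N$. Define
$$m_j=N^{-|\lambda|^2}e^{\langle\kappa,L_j\rangle}=N^{|\kappa|^2-1}e^{\langle\kappa,w_j\rangle},\qquad M_N(u)=\sum_jm_je^{i\langle u,w_j\rangle}.$$
We shall show that $M_N(0)$ is uniformly integrable and tends in law to $h_\kappa\mathcal M_\kappa$, and that
$$\mathbb E|M_N(u)|\ll(1+\Delta^2\ell)^{-2},\qquad\Delta=\operatorname{dist}(u,i\mathbb Z),\tag{3}$$
$$M_N(ip+v/\sqrt\ell)-\mathbf 1_{p=0}\,e^{-|v|^2}M_N(0)\longrightarrow0\quad\text{in }L^1.\tag{4}$$
Here $u$ ranges over any bounded set, while $p\in\mathbb Z$ and $v\in\mathbb C$ are fixed.

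Let $\mathbb E_n$ be the average over $\mathrm U(n)$. Let $\Lambda(z)=\sum_k\log(1-ze^{-i\theta_k})$, summed over the eigenangles of the matrix being averaged. Weyl's formula gives, with $z=e^{i\theta}$,
$$\mathbb E\sum_jF\big(\theta_j;(\theta_k)_{k\ne j}\big)=\int\mathbb E_{N-1}\big[e^{\langle1,\Lambda(z)\rangle}F(\theta;\cdot)\big]\frac{\mathrm d\theta}{2\pi},\tag{5}$$
and $L_j$ becomes $\Lambda(z)$. Similarly, the mean of a sum over $j\ne k$ is the integral over $z_1,z_2$ on the circle of the *pair density*
$$d^2\,\mathbb E_{N-2}\big[e^{\langle1,\Lambda(z_1)+\Lambda(z_2)\rangle}F\big],\qquad d=|z_1-z_2|.$$
Here $L_j$ becomes $\Lambda(z_1)+\log(1-z_1\bar z_2)$, and symmetrically for $L_k$.

**Lemma 2.1.** *Let $n\le N$. Take at most three points $z_r$ and bounded $\lambda_r\in\mathbb C$. Suppose that for each $r$ either $|z_r|\le1-1/N$, or $|z_r|=1$ and $\operatorname{Re}\lambda_r\ge0$. Then*
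$$\mathbb E_n\exp\sum_r\langle\lambda_r,\Lambda(z_r)\rangle\ll\prod_{r,r'}\big(|1-z_r\bar z_{r'}|+1/N\big)^{-\operatorname{Re}(\bar\lambda_r\lambda_{r'})}.$$

*Proof.* The monotone form of the strong Szegő theorem [Si, Chapter 6] states that, for smooth real $f$,
$$\mathbb E_ne^{\sum f(\theta_k)}\le\exp\Big(n\hat f_0+\sum_{k\ge1}k|\hat f_k|^2\Big).$$
Put $\rho=1-1/N$. For $|z|=1$ we have $1-z=(1-\rho z)(1-s)$, where $s=(1-\rho)z/(1-\rho z)$ and $|s|\le1$. If $\operatorname{Re}\lambda_r\ge0$, then
$$\langle\lambda_r,\log(1-s)\rangle\le-\langle\lambda_r,s\rangle+C|s|^2.$$
The right side has Fourier coefficients $O(\rho^{|k|}/N)$. Replacing each unimodular $z_r$ by $\rho z_r$ therefore changes the Szegő exponent by $O(1)$. After this replacement the exponent is
$$\sum_k\frac1k\Big|\sum_r\bar\lambda_rz_r^k\Big|^2=-\sum_{r,r'}\bar\lambda_r\lambda_{r'}\log(1-z_r\bar z_{r'}).$$
The logarithms have bounded imaginary parts, and the lemma follows. ∎

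In particular, if $\lambda_r=1+\kappa_r$ and $\operatorname{Re}\lambda_r\ge0$, the pair density of $e^{\langle\kappa_1,L_j\rangle+\langle\kappa_2,L_k\rangle}$ is
$$\ll N^{|\lambda_1|^2+|\lambda_2|^2}\Big(\frac d{d+1/N}\Big)^{2+2\operatorname{Re}(\kappa_1+\kappa_2)}(d+1/N)^{-\langle\kappa_1,\kappa_2\rangle}.\tag{6}$$

**Lemma 2.2.** *Let $n=N-2$, let $u$ be bounded, and let $|z_1|=|z_2|=1$ with $d\ge N^{-1/2}$. Let $\psi$ be a real function on the circle with Lipschitz constant $O(N^{1-3\varepsilon/4})$ within distance $2N^{-1+\varepsilon/2}$ of $z_1$. Put $Z_n=\mathbb E_ne^{\langle\lambda,\Lambda(z_1)+\Lambda(z_2)\rangle}$. Then*
$$\Big|\mathbb E_n\Big[e^{\langle\lambda,\Lambda(z_1)+\Lambda(z_2)\rangle}\,e^{i\langle u,\Lambda(z_1)\rangle+i\sum\psi(\theta_k)}\Big]\Big|\ll e^{-c\Delta^2\ell}Z_n.$$

*Proof.* We may assume $z_1=1$ and $\Delta\ge\ell^{-1/2}$. Set
$$D(z)=(1-z)^\lambda(1-z\bar z_2)^\lambda,\qquad g(x)=e^{i\langle u,\log(1-e^{-ix})\rangle+i\psi(x)}.$$
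Let $\Pi$ be the projection in $L^2(\mathrm dx/2\pi)$ onto the multiples of $D$ by polynomials of degree less than $n$. By Andréief's identity the expectation is $Z_n\det T$, where $T=\Pi g\Pi$ acts on the range of $\Pi$. Since $|g|=1$,
$$|\det T|^2\le e^{\operatorname{tr}T^*T-n}=\exp\Big(-\frac12\iint|g(x)-g(y)|^2|\Pi(x,y)|^2\frac{\mathrm dx\,\mathrm dy}{4\pi^2}\Big).\tag{7}$$

Let $\varphi_n$ be the orthonormal polynomial for the weight $|D|^2$, and put $f=D\varphi_n^*$. Then $\|f\|_2=1$ and $f(0)=(Z_n/Z_{n+1})^{1/2}$. The ratios $Z_{k+1}/Z_k$ are non-increasing and $Z_0=1$. Hence, by Lemma 2.1,
$$\|f-1\|_2^2=2-2f(0)\le\log\frac{Z_{n+1}}{Z_n}\le\frac{\log Z_n}n\ll\frac\ell N.$$
So $|f-1|\le1/10$ outside a set $\mathcal B$ of measure $O(\ell/N)$. With $\Omega(x)=nx+2\arg D(e^{ix})$, the Christoffel–Darboux formula reads
$$|e^{ix}-e^{iy}|\,|\Pi(x,y)|=\big|f(x)\overline{f(y)}-e^{i\Omega(x)-i\Omega(y)}\overline{f(x)}f(y)\big|.$$
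This is at least $1/2$ when $x,y\notin\mathcal B$ and $|e^{i\Omega(x)}-e^{i\Omega(y)}|\ge1$.

Take a dyadic $r\in[N^{-1+\varepsilon/4},N^{-1+\varepsilon/2}]$, and let $x=ra$, $y=-rb$ with $a,b\in[1,2]$. Then
$$|g(x)-g(y)|=2\big|\sin\big(\log(a/b)\operatorname{Re}u+\pi\operatorname{Im}u\big)\big|+O(N^{-\varepsilon/4}).$$
As a function of $\log(a/b)\in[-\frac12,\frac12]$, the sine is $\Delta$-Lipschitz and has maximal modulus $\gg\Delta$. Thus $|g(x)-g(y)|\gg\Delta$ for $(a,b)$ in a square of side $\gg1$.

On that square $\Omega'=n+O(1/r)$, so a proportion $2/3-o(1)$ of the pairs satisfy the conditions on $\Omega$ and $\mathcal B$. Each $r$ therefore contributes $\gg\Delta^2$ to the integral in (7). There are $\gg\ell$ values of $r$. ∎

**Truncation.** For $1\le\tau\le\ell$ put $Y_j(\tau)=\Lambda((1-e^{-\tau})e^{i\theta_j})-\kappa\tau$. The eigenangle $\theta_j$ itself contributes $-\tau$ to this. By (5) and Lemma 2.1,
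$$\mathbb E\sum_jm_je^{\langle a,Y_j(\tau)\rangle}\ll e^{|a|^2\tau}\qquad(|a|\le1).$$
Taking $|a|=\tau^{-1/2}$ in four directions gives $\mathbb E\sum m_j|Y_j(\tau)|^4\ll\tau^2$.

Fix a smooth positive definite function $\chi:\mathbb C\to[0,1]$, supported in the unit disc, with $\chi(0)=1$. For $1\le t\le\ell/2$, let $\tau$ run over the numbers $t(1+\varepsilon)^k\le(1-\varepsilon)\ell$, $k\ge0$. Define
$$\Xi_j=\prod_\tau\chi\Big(\frac{Y_j(\tau)}{\varepsilon\tau}\Big),\qquad\Theta_j=2\Xi_j-\Xi_j^2,\qquad\tilde m_j=m_j\Theta_j\mathbf 1_{m_j\le N^{-2\varepsilon}}.$$
We have $1-\Theta_j\ll(\sum_\tau|Y_j(\tau)|^2/\tau^2)^2$, and Lemma 2.1 gives $\mathbb E\sum m_j^{1+\varepsilon}\ll N^{-3\varepsilon^2}$. The inequalities of Minkowski and Markov then give
$$\mathbb E\sum_j(m_j-\tilde m_j)\ll t^{-2}+N^{-\varepsilon^2}.\tag{8}$$

Write $d_{jk}=|e^{i\theta_j}-e^{i\theta_k}|$. We claim that for $\delta\le e^{-t}$, with the diagonal included,
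$$\mathbb E\sum_{d_{jk}\le\delta}\tilde m_j\tilde m_k\ll\delta^\varepsilon+N^{-\varepsilon}.\tag{9}$$
For $d_{jk}\le N^{-1+\varepsilon}$, bound $\tilde m_k$ by $N^{-2\varepsilon}$. By (6) the pair density of $m_j$ alone is $O(N)$, so these terms contribute $O(N^{-\varepsilon})$.

Otherwise write $d=e^{-s}$ and choose $\tau\le s<(1+\varepsilon)\tau$. Then $\Theta_j\le e^{2\varepsilon\tau-\langle\kappa,Y_j(\tau)\rangle}$. In the pair density, $Y_j(\tau)$ becomes $\Lambda((1-e^{-\tau})z_1)-(2+\kappa)\tau+O(1)$. Lemma 2.1, with third exponent $-\kappa$, bounds the pair density of $\tilde m_j\tilde m_k$ by a constant times
$$e^{2|\kappa|^2s}\,e^{\tau(|\kappa|^2-2\langle\kappa,\lambda\rangle+\langle\kappa,2+\kappa\rangle+2\varepsilon)}=e^{2|\kappa|^2s-(|\kappa|^2-2\varepsilon)\tau}\le d^{-1+\varepsilon}.$$
This proves (9).

For $d>e^{-t}$, (6) shows that $m_jm_k$ has pair density $O(e^{2t})$. It also shows that $m_jm_k\mathbf 1_{m_j>N^{-2\varepsilon}}$ has pair density $O(e^{2t}N^{-\varepsilon^2})$. Hence $\sum\tilde m_j$ is bounded in $L^2$ for fixed $t$. By (8), $M_N(0)$ is uniformly integrable. By (8) and (9), every limit in law of $\sum m_j\delta_{\theta_j}$ is almost surely without atoms.

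**Proof of (3).** Expand $\mathbb E|\sum\tilde m_je^{i\langle u,w_j\rangle}|^2$, and use (9) for $d_{jk}\le e^{-t}$. For the other pairs, drop the indicators at a cost $O(e^{2t}N^{-\varepsilon^2})$.

Write $\chi(x)=\mathbb Ee^{i\langle\xi,x\rangle}$, where $\xi$ is an auxiliary variable with finite mean. Then $\Theta_j\Theta_k$ is a combination of four averages, with absolute coefficients summing to $9$. In the pair density, each is an average of a unimodular constant times $e^{i\sum\psi(\theta_l)}$. Here $|\psi'|\ll N^{1-\varepsilon}\sum|\xi|$, the sum being over $O(\ell)$ copies of $\xi$. That sum is at most $N^{\varepsilon/4}$ outside probability $O(\ell N^{-\varepsilon/4})$.

The factor $e^{-i\langle u,w_k\rangle}$ adds to $\psi$ a function with Lipschitz constant $O(N^{1/2})$ near $z_1$. So Lemma 2.2 applies, and with (8) we obtain
$$\mathbb E|M_N(u)|\ll t^{-2}+\big(e^{-\varepsilon t}+e^{2t}(e^{-c\Delta^2\ell}+N^{-c})\big)^{1/2}.$$
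Take $t=c'\Delta^2\ell$ with $c'$ small. If this is less than $1$, use $\mathbb EM_N(0)\ll1$ instead. This proves (3).

**Proof of (4).** We have $e^{2i\operatorname{Im}L_j}=(-1)^{N-1}e^{iN\theta_j}\overline{\det A}$. Therefore $M_N(ip+v/\sqrt\ell)$ equals $\sum m_j\zeta_j$ times a unimodular factor, which is $1$ if $p=0$, where
$$\zeta_j=e^{ipN\theta_j}e^{i\langle v,w_j\rangle/\sqrt\ell}.$$
For $\omega\in\{0,1,i\}$ consider the positive measure $\sigma_N=\sum m_j(1+\operatorname{Re}(\omega\zeta_j))\delta_{\theta_j}$.

Write $\Lambda(z)=\sum_kX_k^Nz^k/\sqrt k$. The sequence $X^N$ tends in law to a sequence $X$ of independent standard complex Gaussians. Let $\mathfrak m$ be the chaos measure of the field $\langle\kappa,\sum X_kz^k/\sqrt k\rangle$, normalised to have mean $\mathrm d\theta/2\pi$. Its total mass has the law of $\mathcal M_\kappa$ [CN, Corollary 2.5].

Put $\iota(z)=(\bar z^k/\sqrt k)_{k\ge1}$. By the Cameron–Martin formula, weighting by $\mathfrak m$ at $z$ shifts $X$ by $\kappa\iota(z)$. Weighting by $\mathfrak m\otimes\mathfrak m$ at $z_1\ne z_2$ shifts it by $\kappa\iota(z_1)+\kappa\iota(z_2)$ and produces the density $d^{-2|\kappa|^2}$.

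We use the Fisher–Hartwig theorem, with its local uniformity in the exponents ([Eh]; [DIK, Theorem 1.1 and Remark 1.4]), in the following form. Let $q\in\{1,2\}$, and let $z_r$, $r\le q$, be fixed distinct points of the circle. Let $a_r\to\bar\lambda$ and $b_r\to\lambda$, and let $F(X)=e^{i\sum\langle c_k,X_k\rangle}$ with finitely many $c_k\ne0$. Then
$$N^{-\sum a_rb_r}\,\mathbb E_{N-q}\Big[F(X^{N-q})\,e^{\sum a_r\Lambda(z_r)+b_r\overline{\Lambda(z_r)}}\Big]\to h_\kappa^q\,d^{-2|\lambda|^2}\,\mathbb EF\Big(X+\lambda\sum\iota(z_r)\Big),$$
with the power of $d$ omitted if $q=1$. In the notation of [DIK], $\alpha_r=(a_r+b_r)/2$ and $\beta_r=(b_r-a_r)/2$.

Insert this in (5) and in the pair density. Each removed eigenvalue adds $-\iota(z_r)$ to $X$, which turns the shift $\lambda$ into $\kappa$. Each factor $e^{\pm i\langle v,w_j\rangle/\sqrt\ell}$ produces $e^{-|v|^2}$. Lemma 2.1 provides domination, and terms containing $e^{\pm ipN\theta}$ with $p\ne0$ vanish by the Riemann–Lebesgue lemma. Put $c_\omega=h_\kappa(1+\mathbf 1_{p=0}e^{-|v|^2}\operatorname{Re}\omega)$. We obtain
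$$\mathbb E[F(X^N)\sigma_N(1)]\to c_\omega\mathbb E[F(X)\mathfrak m(1)],\qquad\mathbb E[F(X^N)\sigma_N^{\otimes2}(\Psi)]\to c_\omega^2\,\mathbb E[F(X)\mathfrak m^{\otimes2}(\Psi)],$$
for continuous $\Psi\ge0$ vanishing near the diagonal. By Lévy's theorem, $F$ may be any bounded continuous function of finitely many coordinates.

Let $(X,\sigma)$ be a subsequential limit of $(X^N,\sigma_N)$. Uniform integrability gives $\mathbb E[\sigma(1)|X]=c_\omega\mathfrak m(1)$. Since $\sigma$ has no atoms, Fatou's lemma and $\Psi\uparrow1$ give $\mathbb E[\sigma(1)^2|X]\le c_\omega^2\mathfrak m(1)^2$. Hence $\sigma(1)=c_\omega\mathfrak m(1)$.

This limit is a function of $X$, so the convergence is joint in $\omega$. Together with uniform integrability, this proves (4) and identifies the limit of $M_N(0)$.

**Conclusion.** Let $f(w)=\int\hat f(u)e^{i\langle u,w\rangle}\mathrm d^2u$ be integrable, with $\hat f$ continuous and compactly supported. Substitute $u=ip+v/\sqrt\ell$ with $|\operatorname{Im}v|\le\sqrt\ell/2$. By (3), (4) and dominated convergence,
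$$\ell\sum_jm_jf(w_j)=\pi\hat f(0)M_N(0)+o_{L^1}(1)=\frac{M_N(0)}\pi\int f+o_{L^1}(1).$$
The function $\mathbf 1_B(w)e^{-\langle\kappa,w\rangle}$ lies between two such $f$ whose integrals are arbitrarily close. This gives the first assertion. Integrating $u$ along $\mathbb R$ or $i\mathbb R$, with $\sqrt\ell$ in place of $\ell$, gives the one-dimensional assertions. The means converge by uniform integrability.

Since $\mathcal M_\kappa>0$, every interior point of the disc is approached by the set $\{L_j/\ell\}$. For $|\kappa|=1$, Lemma 2.1 gives $\mathbb E\sum e^{\langle\kappa,L_j\rangle}\ll N^{2+\langle\kappa,1\rangle}$. So for each $\delta>0$, w.h.p. $\operatorname{Re}\bar\kappa(L_j/\ell-1)\le1+\delta$ for all $j$. Applying this in finitely many directions completes the proof. ∎

### 2.2 Proof of Theorem 1.2

Let $\alpha_0,\alpha_1,\dots$ be independent and rotation invariant, with $|\alpha_k|^2\sim\mathrm{Beta}(1,k+1)$. Let $\eta$ be independent and uniform on the circle. Define $\Phi_0=1$ and $\Phi_{k+1}=z\Phi_k-\bar\alpha_k\Phi_k^*$, where $\Phi_k^*(z)=z^k\overline{\Phi_k(1/\bar z)}$. Put
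$$R_k=\prod_{q<k}(1-|\alpha_q|^2),\quad\varphi_k=\frac{\Phi_k}{\sqrt{R_k}},\quad b_k=\frac{z\Phi_k}{\Phi_k^*},\quad K_k=\sum_{q\le k}|\varphi_q|^2.$$
We regard these as functions of $\theta$, where $z=e^{i\theta}$. The Christoffel–Darboux formula gives $|b_k'|=K_k/|\varphi_k|^2$.

Let $\theta_1,\dots,\theta_N$ be the solutions of $\eta b_{N-1}=1$, in random order. Set
$$p_j=1/K_{N-1}(\theta_j),\qquad v_j=1/|b_{N-1}'(\theta_j)|.$$
The probability measure $\mu_N=\sum p_j\delta_{\theta_j}$ has Verblunsky coefficients $(\alpha_0,\dots,\alpha_{N-2},\eta)$.

The measure $\sum v_j\delta_{\theta_j}$ has Schur function $\eta\Phi_{N-1}/\Phi_{N-1}^*$. Running the recursion backwards shows that its coefficients are $(-\eta\bar\alpha_{N-2},\dots,-\eta\bar\alpha_0,\eta)$. By [KN], this is the law of the coefficients of the spectral measure of a Haar unitary matrix at a fixed unit vector. Hence the $\theta_j$ are distributed as the eigenangles of $A$, and $(v_j)$ is independent of them and uniform on the simplex.

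Now $P_N=\Phi_{N-1}^*(1-\eta b_{N-1})$. Take logarithms inside the disc, vanishing at $0$, and let $z\to e^{i\theta_j}$ radially. This gives
$$L_j=\log\Phi_{N-1}^*(\theta_j)-\log v_j.\tag{10}$$
Since $v_j=p_j|\varphi_{N-1}(\theta_j)|^2$, it follows that $T_j=p_jv_j/R_{N-1}$.

Let $\mathbf g$ be an independent $\mathrm{Gamma}(N)$ variable. The variables $\mathbf e_j=\mathbf gv_j$ are independent standard exponentials, independent of the spectrum, and
$$T_j/\mathbf e_j=Zp_j,\qquad Z=(\mathbf gR_{N-1})^{-1}.\tag{11}$$
For $s>0$,
$$\mathbb EZ^{-s}=\frac{\Gamma(N+s)}{\Gamma(N)}\prod_{k=1}^{N-1}\frac k{k+s}=\Gamma(1+s).$$
So $1/Z$ is standard exponential. Summing (11) over $j$ proves the theorem. ∎

### 2.3 Proof of Theorem 1.3

We first study the values $L_j$ under the weights $p_j$, and then return to $T_j$ through (11).

Let $\mathcal F_k=\sigma(\alpha_q:q<k)$, and let $\nu_k=|\varphi_k|^{-2}\mathrm d\theta/2\pi$ be the Bernstein–Szegő probability measure. Both $\nu_N$ and $\mu_N$ converge weakly to the measure $\mu$ with coefficients $(\alpha_k)_{k\ge0}$. Almost surely $\mu$ has no atoms [CN, Corollary 2.4].

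Put $\gamma_k=\alpha_kb_k(\theta)$ and
$$\xi_k=\log\frac{1-\gamma_k}{1-|\gamma_k|^2},\quad S_k=\sum_{q<k}\xi_q,\quad s_k=\operatorname{Re}S_k,\quad J_k=\log\sum_{q\le k}\frac{e^{2s_q}}{q+1}.$$
Then $\log\Phi_k^*=S_k+\log R_k$ and $|\varphi_k|^2=R_ke^{2s_k}$. The variables $-(k+1)\log(1-|\alpha_k|^2)$ are independent standard exponentials, so $kR_k$ has a positive limit almost surely. With (10), this gives
$$\log K_k=J_k+O(1),\quad|b_k'|\asymp(k+1)e^{J_k-2s_k},\quad L_j=\big(J_{N-1}-\overline{S_{N-1}}\big)(\theta_j)+O(1).\tag{12}$$
The implied constants are random, but do not depend on $k$, $N$, $j$ or $\theta$.

The event that $|\alpha_k|\le\min(1-1/C_0,\,C_0(k+1)^{-2/5})$ for all $k$ has probability tending to $1$ as $C_0\to\infty$. In proving statements in probability about $\mu_N$ and $\nu_k$, we may therefore condition on it, and we do so up to (19). The $\alpha_k$ remain independent and rotation invariant, with $\mathbb E|\alpha_k|^2=(k+1)^{-1}+O((k+1)^{-2})$.

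**The walk at a sampled angle.** Let $\mathbb Q_\theta$ have density
$$|\varphi_k(\theta)|^{-2}=\prod_{q<k}\frac{1-|\gamma_q|^2}{|1-\gamma_q|^2}$$
on $\mathcal F_k$. Averaging $\mu_N$ over $\eta$ gives $\nu_{N-1}$. So for $\mathcal F_{N-1}$-measurable $F\ge0$,
$$\mathbb E\int F\,\mathrm d\mu_N=\mathbb E\int F\,\mathrm d\nu_{N-1}=\int\mathbb E_{\mathbb Q_\theta}F(\theta)\frac{\mathrm d\theta}{2\pi}.\tag{13}$$
Under $\mathbb Q=\mathbb Q_\theta$ the $\gamma_k$ are independent, with laws not depending on $\theta$ (compare [BNR]). Their moduli keep their laws. Given $|\gamma_k|=r$, Poisson's formula shows that a harmonic function of $\gamma_k$ has mean equal to its value at $r^2$.

The $\xi_k$ are therefore independent and centred, with $\xi_k=-\gamma_k+O(k^{-4/5})$. Their real and imaginary parts are uncorrelated, with variances $1/(2k)+O(k^{-6/5})$.

Embed $s_k$ in a standard Brownian motion $\beta$ by Skorokhod's method. By the inequalities of Rosenthal and Doob, the largest discrepancy between the embedding times and $\frac12\log(k+1)$ has all moments. Fix $\delta>0$. Outside probability $O(\ell^{-2})$ we then have, for all $k\le N$,
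$$s_k=\beta\big(\tfrac12\log(k+1)\big)+O(\ell^\delta),\qquad J_k=2\sup_{t\le\frac12\log(k+1)}\beta(t)+O(\ell^\delta).$$
For the lower bound on $J_k$, sum over a dyadic block of indices next to the maximiser.

Pitman's theorem [Pi] states that $2\sup\beta-\beta$ is a three-dimensional Bessel process. Hence
$$\mathbb Q(J_k-s_k\le x)\ll(x/\sqrt\ell)^3\qquad(x\ge\ell^\delta,\ \sqrt N\le k\le N).\tag{14}$$
Also, by the invariance principle, $(S_{\lfloor N^t\rfloor},J_{\lfloor N^t\rfloor})/\sqrt\ell$ converges in law to $(B_t,2\sup_{[0,t]}\operatorname{Re}B)$. Here $B$ is a complex Brownian motion with $\mathbb E|B_1|^2=1$. In particular, $(J_{N-1}-\overline{S_{N-1}})/\sqrt\ell$ has the limiting density
$$\varrho(w)=\tfrac4\pi(\operatorname{Re}w)^2e^{-|w|^2}\mathbf 1_{\operatorname{Re}w>0}.$$

The next lemma shows that two sampled angles are almost independent.

**Lemma 2.3.** *Let $m\le n\le n''$ and $n'\le n$, with $m$ large. Let $H(\theta)=G(J_{n'},J_n,S_n)$, where $G$ is real and bounded, together with its first two derivatives, by a fixed constant. Put $H_k(\theta)=\mathbb E_{\mathbb Q_\theta}[H(\theta)|\mathcal F_k]$ and $W_k=|\varphi_k(\theta)\varphi_k(\phi)|^{-2}$. If $d=|e^{i\theta}-e^{i\phi}|\ge m^{-1/5}$, then*
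$$\mathbb E[W_{n''}H(\theta)H(\phi)|\mathcal F_m]=W_m\big(H_m(\theta)H_m(\phi)+O(m^{-1/5})\big).$$

*Proof.* First take $n''=n$. As a function of $\xi_0,\dots,\xi_{n-1}$, $H$ has bounded first and second partial derivatives. Let $D_k\in\mathbb C$ be its gradient in $\xi_k$.

The difference $D_{k+1}-D_k$ is controlled by the share of the term $q=k+1$ in the sums defining $J_{n'}$ and $J_n$. That share is $O(k^{-2/5})$, because the preceding $\asymp k^{2/5}$ terms are comparable with it. Consequently
$$F_k=2H_k-\overline{\mathbb E_{\mathbb Q_\theta}[D_k|\mathcal F_k]}$$
is bounded, and $F_{k+1}-F_k=O(k^{-2/5})$.

By Taylor's formula, the $\mathbb P$-martingale $H_k|\varphi_k|^{-2}$ has increments $|\varphi_k|^{-2}(\operatorname{Re}(F_k\gamma_k)+O(k^{-4/5}))$. Put $W^*=\max_{m\le k\le n}\mathbb E[W_k|\mathcal F_m]$ and
$$a_k=\mathbb E\big[W_kF_k(\theta)b_k(\theta)\overline{F_k(\phi)b_k(\phi)}\,\big|\,\mathcal F_m\big].$$
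Orthogonality of martingale increments and rotation invariance give
$$\mathbb E[W_nH(\theta)H(\phi)|\mathcal F_m]-W_mH_m(\theta)H_m(\phi)=\sum_{k=m}^{n-1}\frac{\operatorname{Re}a_k}{2k}+O(m^{-1/5}W^*).$$
Since $b_{k+1}=e^{i\theta}b_k(1+O(k^{-2/5}))$, we have $a_{k+1}=e^{i(\theta-\phi)}a_k+O(k^{-2/5}W^*)$. Summation by parts bounds the sum by $O(m^{-2/5}W^*/d)$.

The case $H=1$, applied for each endpoint up to $n$, now gives $W^*\le W_m+O(m^{-1/5})W^*$. So $W^*\ll W_m$, which proves the lemma for $n''=n$. The same case gives $\mathbb E[W_{n''}|\mathcal F_n]=W_n(1+O(n^{-1/5}))$, and the general statement follows. ∎

Let $H=G(J_{n'}/a,J_n/a,S_n/a)$, with $G$ fixed as in the lemma and $a,n\to\infty$. Then
$$\int H\,\mathrm d\nu_n-\mathbb E_{\mathbb Q}H\longrightarrow0\quad\text{in }L^2.\tag{15}$$
Indeed, for fixed $m$ we have $H_m-\mathbb E_{\mathbb Q}H=O_m(1/a)$. Apply the lemma to $H-\mathbb E_{\mathbb Q}H$. The upper limit of the second moment is $\ll m^{-1/5}+\mathbb E\,\mu^{\otimes2}(d\le m^{-1/5})$. This tends to $0$ as $m\to\infty$, because $\mu$ has no atoms.

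To pass from $\nu_{N-1}$ to the eigenvalues we use the following.

**Lemma 2.4.** *(i) For each realisation, $\mu_N$ and $\nu_{N-1}$ have a coupling in which the two angles are within $\ell^2/N$, outside mass $O(\ell^{-2})$.*

*(ii) Let $n<N$. Call $\theta$ unstable if $|b_n'(\theta)|\le N\ell^{-7}$ but $|S_k(\theta+x)-S_k(\theta)|>1$ for some $k\le n$ and $|x|\le\ell^2/N$. The expected $\nu_{N-1}$-measure of the unstable angles is $O(\ell^{-2})$.*

*Proof.* The two measures share $N-1$ Verblunsky coefficients, so they agree on trigonometric polynomials of degree less than $N$. By Jackson's theorem and Kantorovich duality, their Wasserstein distance is $O(1/N)$. Markov's inequality gives (i).

For (ii), work under $\mathbb Q_\theta$. The ratio $|\varphi_n/\varphi_k|^2$ is a product of independent factors of mean one. Its maximum over $k\le n$ is therefore at most $\ell^2$ outside probability $\ell^{-2}$. On that event, $|b_n'(\theta)|\le N\ell^{-7}$ implies $|b_k'(\theta)|\le N\ell^{-5}$ for all $k\le n$.

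Let $\tau$ be the first $k$ at which $|b_k'(\theta)|>N\ell^{-5}$ or $\sup_{|x|\le\ell^2/N}|S_k(\theta+x)-S_k(\theta)|>1$. For $k<\tau$ and all such $x$, the formula $|b_k'|=K_k/|\varphi_k|^2$ gives $|b_k'(\theta+x)|\le e^4N\ell^{-5}$.

The increment of $S_k'(\theta+x)$ is $-\alpha_kb_k'/(1-\alpha_kb_k)$, evaluated at $\theta+x$. This is analytic in $\gamma_k(\theta)$ and vanishes at $0$. Before $\tau$ it therefore has size $O(|\alpha_k|N\ell^{-5})$ and conditional mean $O(N\ell^{-5}/(k+1))$. Doob's inequality gives
$$\mathbb E_{\mathbb Q_\theta}\max_{k\le\tau\wedge n}|S_k'(\theta+x)|\ll N\ell^{-4}.$$
Integrate over $|x|\le\ell^2/N$, and apply Markov's inequality and (13). ∎

Take $n=\lfloor Ne^{-\ell^{2/3}}\rfloor$. Under $\mathbb Q$, the quantity $J_k-\overline{S_k}$ changes by $o_{\mathbb P}(\sqrt\ell)$ between $k=n$ and $k=N-1$. Also, by (12), $|b_n'|\le N\ell^{-7}$ w.h.p.

By (13), we may thus replace time $N-1$ by time $n$ under both $\nu_{N-1}$ and $\mu_N$. At time $n$, Lemma 2.4 compares the two measures. Starting from (15) at time $N-1$, and using (12), we conclude that
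$$\sum_jp_j\,g(L_j/\sqrt\ell)\longrightarrow\int g\varrho\quad\text{in probability}.\tag{16}$$
This holds first for smooth compactly supported $g$, and hence for all bounded continuous $g$.

Put $V_j=2\operatorname{Re}L_j=\log(1/T_j)$. From (12)–(14),
$$\sum_jp_j\mathbf 1_{V_j\le\ell^\delta}=O_{\mathbb P}(\ell^{3\delta-3/2}).\tag{17}$$
Summing (14) over dyadic ranges gives, for any sequence $\varepsilon_N\to0$,
$$\sqrt\ell\sum_j\frac{p_j}{V_j}\mathbf 1_{\ell^{1/8}<V_j\le\varepsilon_N\sqrt\ell}=o_{\mathbb P}(1).\tag{18}$$
Since $\mu$ has no atoms, we also have
$$\max_jp_j\longrightarrow0.\tag{19}$$

**Removing the exponentials.** We return to the unconditioned law, under which the $\mathbf e_j$ are independent of the spectrum. Given the spectrum, $\max_jT_j/\mathbf e_j\le x$ has probability $\exp(-\sum T_j/x)$. So (11) and (19) imply that $\sum T_j\to0$ in probability.

For $a>0$ let
$$\omega(a)=\mathbb E\min(a/\mathbf e,1)=\int_0^1(1-e^{-a/y})\,\mathrm dy.$$
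Then $\omega(a)=a\log(1/a)+O(a)$ as $a\to0$, and $\mathbb E\min(a/\mathbf e,1)^2\le2a$. The conditional probability that some $T_j/\mathbf e_j$ exceeds $1$ is at most $\sum T_j$. Chebyshev's inequality, given the spectrum, therefore combines with (11) and (16) to give
$$\sum_jT_jV_j\,g(L_j/\sqrt\ell)=\sum_j\frac{T_j}{\mathbf e_j}g(L_j/\sqrt\ell)+o_{\mathbb P}(1)=Z\int g\varrho+o_{\mathbb P}(1).\tag{20}$$
In particular $\sum T_jV_j=Z+o_{\mathbb P}(1)$.

We wish to divide $g$ by $2\operatorname{Re}w$ in (20), and so must control small $V_j$. Note that $\mathbb Ee^{-a/\mathbf e}\le e^{-\omega(a)/2}$. Suppose that $a_j\ge0$ are functions of the spectrum and $\sum a_j/\mathbf e_j\to0$ in probability. Then $\sum\omega(a_j)\to0$, so $\sum a_j$ and $\sum a_j\log(1/a_j)$ both tend to $0$ in probability.

First take $a_j=\ell^{3/2-4\delta}T_j\mathbf 1_{V_j\le\ell^\delta}$. By (11) and (17),
$$\sum_jT_j\mathbf 1_{V_j\le\ell^\delta}=o_{\mathbb P}(\ell^{4\delta-3/2}).\tag{21}$$
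Next take $a_j=\sqrt\ell\,T_jV_j^{-1}\mathbf 1_{\ell^{1/8}<V_j\le\varepsilon_N\sqrt\ell}$. For the non-zero terms, $\log(1/a_j)\ge V_j/2$. By (18), and (21) with $\delta=1/8$,
$$\sqrt\ell\sum_jT_j\mathbf 1_{V_j\le\varepsilon_N\sqrt\ell}\longrightarrow0\quad\text{in probability, for every }\varepsilon_N\to0.$$
We may therefore cut off a neighbourhood of $\{\operatorname{Re}w\le0\}$ and apply (20) to $g(w)/(2\operatorname{Re}w)$. This yields
$$\sqrt\ell\sum_jT_j\,g(L_j/\sqrt\ell)=\frac{2Z}\pi\int_{\operatorname{Re}w>0}g(w)(\operatorname{Re}w)e^{-|w|^2}\mathrm d^2w+o_{\mathbb P}(1).$$
For $g=1$ the main term is $Z/\sqrt\pi$. Since $Z\overset d=1/\mathbf e$, Theorem 1.3 follows. ∎

### 2.4 Proof of Theorem 1.4

By (21), for each $\delta>0$ we have $\max_jT_j\le\ell^{4\delta-3/2}$ w.h.p. This is the required lower bound on $\min_j|P_N'(A,\theta_j)|$.

For the upper bound we condition on the $\alpha_k$ as in Section 2.3. Fix $\varepsilon\in(0,1/10)$ and set
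$$y=\log\ell,\qquad m_0=\lceil e^{y^2}\rceil,\qquad m=m_0^{25},\qquad n=\lfloor N\ell^{-9}\rfloor.$$
Consider the $\mathcal F_m$-measurable set of angles
$$E_0=\{J_{m_0}\ge(\tfrac32+\varepsilon)y,\quad J_m\le(\tfrac32+2\varepsilon)y,\quad-y\le s_m\le0\}.$$
The corresponding Brownian event contains an open set of positive probability. By (15) with $a=y$, we have $\nu_m(E_0)\ge c>0$ w.h.p.

**Small arcs about $E_0$ have little mass.** We have $\mathbb E|\varphi_k|^2\ll(k+1)^2$, and $K_{m_0}$ is a non-negative trigonometric polynomial of degree at most $m_0$. Hence $\sup K_{m_0}\le m_0^6$ w.h.p. By (12), w.h.p. we also have $K_{m_0}\ge\ell^{3/2+\varepsilon/2}$ on $E_0$. Both events belong to $\mathcal F_m$.

For $\theta\in E_0$, the polynomial
$$f(z)=\frac1{K_{m_0}(\theta)}\sum_{q\le m_0}\varphi_q(z)\overline{\varphi_q(e^{i\theta})}$$
equals $1$ at $e^{i\theta}$ and satisfies $\int|f|^2\mathrm d\nu_{N-1}=1/K_{m_0}(\theta)$. By the Cauchy–Schwarz and Bernstein inequalities, $|f'|\le m_0^4$ on the circle. Since $m^{-1/5}=m_0^{-5}$, it follows that
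$$\nu_{N-1}\{\phi:|e^{i\phi}-e^{i\theta}|\le m^{-1/5}\}\le4\ell^{-3/2-\varepsilon/2}\qquad(\theta\in E_0).\tag{22}$$

**First moment.** Let $H=G(J_n,s_n)\in[0,1]$ be a smooth cutoff, with bounded derivatives, that equals $1$ when
$$J_n\le(\tfrac32+4\varepsilon)y,\qquad\tfrac34y\le s_n\le(\tfrac34+2\varepsilon)y,\tag{23}$$
and vanishes if one of these inequalities fails by more than $1$. We claim that $H_m\gg\ell^{-3/2}$ on $E_0$.

Start the Skorokhod embedding at time $m$. The largest discrepancy in the embedding times now has $L^2$ norm $O(m^{-1/5})$. So the walk stays within $1$ of the Brownian motion outside probability $O(\ell^{-2})$. The Brownian motion starts in $[-y,0]$ and runs for a time $t_*\sim\ell/2$.

By reflection, with probability $\gg y^3\ell^{-3/2}$ it stays below $y/8$ until time $t_*-y^2$ and is then in $[-y,0]$. With conditional probability $\gg_\varepsilon1$, it next stays below $(\frac34+\varepsilon)y$ and ends above $(\frac34+\frac\varepsilon2)y$. On these events
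$$e^{J_n}\le e^{J_m}+O(\ell^{5/4})+O(y^2\ell^{3/2+2\varepsilon}),$$
so (23) holds. This proves the claim.

**Second moment.** Put $\Sigma=\int_{E_0}H\,\mathrm d\nu_{N-1}$. Then, w.h.p.,
$$\bar\Sigma:=\mathbb E[\Sigma|\mathcal F_m]=\int_{E_0}H_m\,\mathrm d\nu_m\gg\ell^{-3/2}.$$
Use Lemma 2.3 for pairs of angles at distance more than $m^{-1/5}$, and (22) for the others. This gives, w.h.p.,
$$\mathbb E[\Sigma^2|\mathcal F_m]\le\bar\Sigma^2+O(m^{-1/5})+4\ell^{-3/2-\varepsilon/2}\bar\Sigma=(1+o(1))\bar\Sigma^2.$$
Hence $\Sigma\gg\ell^{-3/2}$ w.h.p.

**Passing to an eigenvalue.** Where $H>0$, (12) gives $|b_n'|\ll n\ell^{4\varepsilon}$, which is at most $N\ell^{-7}$ w.h.p. Let $E_1$ be the set of angles where each inequality in (23) holds up to an additive error $3$. By Lemma 2.4, $\mu_N(E_1)\gg\ell^{-3/2}$ w.h.p.

Let $E_2\subset E_1$ be the subset where $\max_{n\le k<N}|s_k-s_n|>\varepsilon y$. Under $\mathbb Q$ these last increments are independent of $\mathcal F_n$. They have size $O(n^{-2/5})$ and total variance $O(y)$. By Bernstein's maximal inequality, the event has probability $O(\ell^{-c_\varepsilon})$ for some $c_\varepsilon>0$.

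By (13) and (14), $\mathbb E\mu_N(E_2)\ll\ell^{3\delta-3/2-c_\varepsilon}$ for every $\delta>0$. Taking $\delta<c_\varepsilon/3$ makes this $o(\ell^{-3/2})$.

So w.h.p. some eigenangle $\theta_j$ lies in $E_1\setminus E_2$. At that angle,
$$J_{N-1}\le(\tfrac32+7\varepsilon)y,\qquad s_{N-1}\ge(\tfrac34-\varepsilon)y-3.$$
By (12), $\operatorname{Re}L_j\le(\frac34+9\varepsilon)y$ w.h.p. Since $\varepsilon$ is arbitrary, Theorem 1.4 follows. ∎

## References

[ABB] L.-P. Arguin, D. Belius, P. Bourgade, Maximum of the characteristic polynomial of random unitary matrices, Comm. Math. Phys. 349 (2017).

[AS] E. Aïdékon, Z. Shi, The Seneta–Heyde scaling for the branching random walk, Ann. Probab. 42 (2014).

[Be] N. Berestycki, An elementary approach to Gaussian multiplicative chaos, Electron. Commun. Probab. 22 (2017).

[BNR] P. Bourgade, A. Nikeghbali, A. Rouault, Circular Jacobi ensembles and deformed Verblunsky coefficients, arXiv:0804.4512.

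[BO] E. Bailey, S. Ortiz, On the interim statistics for compact group characteristic polynomials and their derivatives, arXiv:2510.00675.

[CMN] R. Chhaibi, T. Madaule, J. Najnudel, On the maximum of the CβE field, Duke Math. J. 167 (2018).

[CN] R. Chhaibi, J. Najnudel, On the circle, $GMC^\gamma=\varprojlim C\beta E_n$ for $\gamma=\sqrt{2/\beta}$ $(\gamma\le1)$, arXiv:1904.00578.

[DIK] P. Deift, A. Its, I. Krasovsky, On the asymptotics of a Toeplitz determinant with singularities, arXiv:1206.1292.

[DL] R. Durrett, T. Liggett, Fixed points of the smoothing transformation, Z. Wahrsch. Verw. Gebiete 64 (1983).

[Eh] T. Ehrhardt, A status report on the asymptotic behavior of Toeplitz determinants with Fisher–Hartwig singularities, Oper. Theory Adv. Appl. 124 (2001).

[FB] Y. Fyodorov, J.-P. Bouchaud, Freezing and extreme-value statistics in a random energy model with logarithmically correlated potential, J. Phys. A 41 (2008).

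[FHK] Y. Fyodorov, G. Hiary, J. Keating, Freezing transition, characteristic polynomials of random matrices, and the Riemann zeta function, Phys. Rev. Lett. 108 (2012).

[HKO] C. Hughes, J. Keating, N. O'Connell, Random matrix theory and the derivative of the Riemann zeta function, Proc. R. Soc. A 456 (2000).

[JLW] J. Junnila, G. Lambert, C. Webb, Multiplicative chaos measures from thick points of log-correlated fields, arXiv:2209.06548.

[KN] R. Killip, I. Nenciu, Matrix models for circular ensembles, Int. Math. Res. Not. (2004).

[KS] J. Keating, N. Snaith, Random matrix theory and $\zeta(1/2+it)$, Comm. Math. Phys. 214 (2000).

[LN] G. Lambert, J. Najnudel, Subcritical multiplicative chaos and the characteristic polynomial of the CβE, arXiv:2407.19817.

[LNPZ] G. Lambert, J. Najnudel, E. Paquette, O. Zeitouni, The mass of the critical CβE chaos, arXiv:2611.38764.

[MN] M. Milinovich, N. Ng, A note on a conjecture of Gonek, arXiv:1106.1160.

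[MY] H. Matsumoto, M. Yor, An analogue of Pitman's $2M-X$ theorem for exponential Wiener functionals I, Nagoya Math. J. 159 (2000).

[NSW] M. Nikula, E. Saksman, C. Webb, Multiplicative chaos and the characteristic polynomial of the CUE: the $L^1$-phase, Trans. Amer. Math. Soc. 373 (2020).

[Pi] J. Pitman, One-dimensional Brownian motion and the three-dimensional Bessel process, Adv. Appl. Probab. 7 (1975).

[PZ1] E. Paquette, O. Zeitouni, The maximum of the CUE field, arXiv:1602.08875.

[PZ2] E. Paquette, O. Zeitouni, The extremal landscape for the CβE ensemble, Forum Math. Sigma (2025).

[Re] G. Remy, The Fyodorov–Bouchaud formula and Liouville conformal field theory, Duke Math. J. 169 (2020).

[Sh] A. Shamov, On Gaussian multiplicative chaos, J. Funct. Anal. 270 (2016).

[Si] B. Simon, *Orthogonal Polynomials on the Unit Circle*, Part 1, Amer. Math. Soc. (2005).

[We] C. Webb, The characteristic polynomial of a random unitary matrix and Gaussian multiplicative chaos: the $L^2$-phase, Electron. J. Probab. 20 (2015).
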